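# From criticality measures to distances: algebraic and iterated logarithmic rates in box-constrained elliptic control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Criticality measure-based error estimates require no second-order conditions. We ask whether analyticity of the data turns them into algebraic distance-based estimates for Tikhonov-regularized elliptic control problems with box constraints. For monotone semilinear equations on an interval, we show that it does. In two dimensions it does not, even for Poisson's equation with a quadratic objective and polynomial data. On the unit disc, we construct a tracking problem, with a sign-changing weight and bounds that meet at one point, whose only critical point violates every Łojasiewicz inequality. With piecewise constant controls and linear finite elements, its global discrete solutions have criticality error $O(h)$, but control and state errors of exact order $1/\log(1/h)$. On the unit square, we construct convex problems with separated bounds and $m$ averaged observations for which the logarithm is iterated $m$ times.

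**AMS subject classifications.** 49M25, 49K40, 65N30, 90C31, 32B20

## 1 Introduction

A computed solution to a nonconvex control problem can be judged by how well it satisfies the optimality conditions, or by its distance to an exact critical point. Optimization methods control the first quantity, while applications often ask for the second. We study how much the first says about the second.

We consider

$$\min_{u\in L^2(D)}\ \widehat J(u)+\psi(u),\qquad \widehat J(u):=\tfrac12\|u\|^2+G(y),\qquad \psi(u):=\beta\|u\|_{L^1(D)}+I_{[l,b]}(u),\tag{1}$$

where $y\in H_0^1(D)$ solves $-\Delta y+f(x,y)=u$. Li and Milz [13] show, for a large class of composite problems, that critical points $u_h$ of standard discretizations satisfy $\chi(u_h)=O(h)$. Here $\chi$ is a criticality measure of the infinite dimensional problem. They propose to pass from such estimates to distances through strong metric subregularity.

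That condition is hard to verify, so one would prefer a condition that can be read off the data. Analyticity is the natural candidate. In finite dimensions, analytic data on a compact box yield the error bound

$$\operatorname{dist}(u,\mathrm{Crit})\le C\chi(u)^\gamma\quad\text{for some }\gamma>0,\tag{2}$$

where $\mathrm{Crit}$ is the set of critical points. For quadratic programs one can take $\gamma=1$ for the canonical measure [15]. If (2) held for (1), analytic data would give an algebraic distance-based rate without any second-order condition.

We prove three results. Let $\log_m$ denote the $m$-fold iterated logarithm.

- **Intervals.** For analytic data, an integral functional $G$, a monotone $f$, and $l\le0\le b$, the bound (2) always holds (Theorem 1).
- **The disc.** The bound (2) fails for a problem with polynomial data, a linear state equation, $G(y)=\frac12\int_Dw(y-\widehat y)^2$, and $0\le u\le x_2^2+x_1^{10}$. The error of the global discrete solutions has exact order $1/\log(1/h)$ (Theorem 3). The domain is analytic, and the singularity responsible is created by the control constraint itself.
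- **The square.** For each $m$, there is a convex quadratic problem with polynomial data and $b-l\ge1$ for which this error has exact order $1/\log_m(1/h)$ (Theorem 4). Here $G$ is a concave function of $m$ weighted averages of the state.

In both two dimensional examples the critical point is unique and is the global solution. Thus no fixed iterated logarithm describes the distance-based error for all polynomial data, although the criticality error is of first order in each example.

Distance-based estimates in the literature rest on second-order, growth, or subregularity conditions [2, 9, 11, 12]. Without constraints, the Łojasiewicz–Simon inequality [7, 17] can replace such conditions. Constrained versions are known for particular obstacle-type energies [8], and Łojasiewicz inequalities are a standard hypothesis in the analysis of proximal methods [3]. We are not aware of an earlier counterexample for (1) with analytic data.

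Several ingredients have precedents. Logarithmic terms are classical at corners [10], and they occur at cross-shaped free boundaries [1]. Logarithmic error bounds are known for the exponential cone [14]. Chaining degenerate constraints to worsen an error bound is familiar from semidefinite programming [18]. Theorem 1 rests on a switching bound of the type proved by Brunovský [5] and Sussmann [19]. Our main contributions are Theorems 3 and 4.

## 2 Notation and preliminaries

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(D)$, and set $v_\pm:=\max\{\pm v,0\}$. The operator $S$ is the inverse of $-\Delta$ with zero Dirichlet data. In the plane, we write $z=x_1+ix_2=re^{i\theta}$. The constants $c,C>0$ do not depend on $h$ or $\delta$, and $A\asymp B$ means $cB\le A\le CB$. For small $\delta>0$, we define

$$\omega_m(\delta):=1/\log_m(1/\delta).$$

For fixed $C,a>0$, we have $\omega_m(C\delta^a)\asymp\omega_m(\delta)$ as $\delta\to0$.

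We use the criticality measures

$$\begin{aligned}
\chi_{\rm can}(u)&:=\|u-\mathrm{prox}_\psi(u-\nabla\widehat J(u))\|,\\
\chi_{\rm gap}(u)&:=\sup_{v\in[l,b]}\{(\nabla\widehat J(u),u-v)+\psi(u)-\psi(v)\},\\
\chi_{\rm sub}(u)&:=\operatorname{dist}(-\nabla\widehat J(u),\partial\psi(u)).
\end{aligned}$$

The third is the least value of the normal map-based measure of [13] over all $v$ with $\mathrm{prox}_\psi(v)=u$. For feasible $u$, Lemmas 2 and 4 in [13] and the subgradient inequality give

$$\chi_{\rm can}(u)\le\chi_{\rm sub}(u),\qquad \chi_{\rm can}(u)^2\le\chi_{\rm gap}(u)\le\|b-l\|\,\chi_{\rm sub}(u).\tag{3}$$

Let $F:=\widehat J+\psi$. A *Łojasiewicz inequality* holds at a minimizer $\bar u$ if there are $c>0$ and $\vartheta\in(0,1)$ with $\chi_{\rm sub}(u)\ge c\,(F(u)-F(\bar u))^\vartheta$ for all feasible $u$ near $\bar u$. The following standard argument shows that this is incompatible with flatness.

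**Lemma 1.** *Let $\psi$ be the indicator function of a closed convex subset of a Hilbert space, and let $\widehat J$ be continuously differentiable. Let $\bar u$ be the unique minimizer of $F$, with $F(\bar u)=0$. Suppose that $\rho_k:=\|u_k-\bar u\|>0$ tends to zero and that $F(u_k)=o(\rho_k^N)$ for every $N$. Then no Łojasiewicz inequality holds at $\bar u$.*

*Proof.* Fix $\vartheta$ and set $\varepsilon_k:=2F(u_k)^{1-\vartheta}/\rho_k$, so that $\varepsilon_k\to0$. Ekeland's principle provides a feasible $z_k$ with $\|z_k-u_k\|\le\rho_k/2$ that minimizes $F^{1-\vartheta}+\varepsilon_k\|\cdot-z_k\|$. Since $z_k\ne\bar u$, we have $F(z_k)>0$. The optimality condition gives $(1-\vartheta)F(z_k)^{-\vartheta}\chi_{\rm sub}(z_k)\le\varepsilon_k$. ∎

## 3 Quadratic control problems and their discretizations

Our two dimensional examples share the following form. The domain $D$ is the unit disc or $(0,1)^2$. We take $\beta=0$, a constant $l\le0$, and a polynomial $b\ge0$. Let $W$ be a bounded self-adjoint operator on $L^2(D)$, let $g\in L^2(D)$, and set $\widehat y:=Sg$. We consider

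$$\min_{l\le u\le b}\ \tfrac12\|u\|^2+\tfrac12\big(W(y-\widehat y),y-\widehat y\big),\qquad y=S(u+g).\tag{4}$$

Then $\widehat J(u)=\frac12(Hu,u)$ with $H:=I+SWS$. The source $g$ affects only the discretization.

We discretize as in [13], using a fixed shape-regular, quasi-uniform family of triangulations. On the disc, we triangulate inscribed polygons, extend finite element functions by zero, and attach each circular segment to the adjacent control cell.

Let $\Pi_h$ be the $L^2$-projection onto the space $U_h$ of piecewise constant functions. Let $R_h$ be the Ritz projection onto the continuous piecewise linear functions with zero boundary values, and set $S_h:=R_hS$. The discrete problem is

$$\min_{u_h\in U_h,\ l\le u_h\le\Pi_hb}\ \widehat J_h(u_h):=\tfrac12\|u_h\|^2+\tfrac12\big(W(y_h-\widehat y),y_h-\widehat y\big),\qquad y_h=S_h(u_h+g).\tag{5}$$

We use the standard estimates

$$\begin{aligned}
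\|(S-S_h)v\|+h\|\nabla(S-S_h)v\|&\le Ch^2\|v\|,\\
\|S(v-\Pi_hv)\|+h\|v-\Pi_hv\|&\le Ch^2\|\nabla v\|.
\end{aligned}\tag{6}$$

For the first, see [20, Chap. 1]. The second follows from Poincaré's inequality and duality.

## 4 Error estimates

### 4.1 Algebraic estimates in one dimension

**Assumption 1** (analytic data on an interval).

(a) $D=(0,1)$, $\beta\ge0$, and $G(y)=\int_0^1L(x,y(x))\,dx$.

(b) The functions $f$ and $L$ are real analytic near $[0,1]\times\mathbb R$, and $f_y\ge0$.

(c) The bounds $l$ and $b$ are real analytic near $[0,1]$, and $l\le0\le b$ on $[0,1]$.

**Theorem 1.** *Let Assumption 1 hold. For each $M>0$, there are $C,\gamma>0$ such that*

$$\operatorname{dist}(u,\mathrm{Crit})\le C\chi_{\rm can}(u)^\gamma\quad\text{whenever }\|u\|\le M.$$

*In particular, bounded controls with $\chi_{\rm can}(u_h)=O(h)$ satisfy $\operatorname{dist}(u_h,\mathrm{Crit})=O(h^\gamma)$.*

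For the proof, we write $\nabla\widehat J(u)=u-q$, where $q$ is the negative adjoint state. Then $\chi_{\rm can}(u)=\|u-\pi(\cdot,q)\|$. The function $\pi(x,t)$ takes the values $l$, $t+\beta$, $0$, $t-\beta$, $b$ on the five closed intervals separated by the breakpoints $l-\beta$, $-\beta$, $\beta$, $b+\beta$. Critical points correspond to solutions of

$$y''=f(x,y)-\pi(x,q),\qquad q''=f_y(x,y)q+L_y(x,y)\tag{7}$$

with zero boundary values. We regard (7) as a locally Lipschitz vector field in the variables $(x,y,y',q,q')$.

**Lemma 2.** *Let Assumption 1 hold, and let $B:=[0,1]\times[-R,R]^4$. There is $N_0$ such that every solution of (7) in $B$ consists of at most $N_0$ arcs, on each of which $q$ stays in one of the five intervals.*

*Proof.* Let $t(x)$ be a breakpoint, and set $\sigma_0:=q-t(x)$. Replacing $\pi(x,q)$ in (7) by $\pi(x,t(x))$ gives an analytic vector field $X$. Define the Lie derivatives $\sigma_k:=X^k\sigma_0$. Since $|\pi(x,q)-\pi(x,t(x))|\le|\sigma_0|$, every solution satisfies

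$$\sigma_k'=\sigma_{k+1}+c_k\sigma_0,$$

with measurable functions $c_k$ bounded independently of the solution.

The ring of analytic germs is Noetherian. Hence each point of $B$ has a neighborhood on which $\sigma_N=\sum_{k<N}a_k\sigma_k$ for some $N\ge1$ and bounded analytic $a_k$. Finitely many such neighborhoods cover $B$. On every interval of a fixed small length $\eta$, a solution stays in one of them. There $\sigma:=(\sigma_0,\dots,\sigma_{N-1})$ solves $\sigma'=A(x)\sigma$, where $A$ is uniformly bounded, has ones on the superdiagonal, and vanishes above it.

We now use Pólya's factorization [16]. For small $\eta$, the fundamental matrix is close to the identity. It therefore equals $\mathsf L\mathsf U$ with Lipschitz factors, where $\mathsf L$ is lower triangular with positive diagonal and $\mathsf U$ is unit upper triangular. We have

$$\mathsf U'\mathsf U^{-1}=\mathsf L^{-1}A\mathsf L-\mathsf L^{-1}\mathsf L'.$$

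The left side is strictly upper triangular. The right side vanishes above the superdiagonal, and its superdiagonal entries $\mathsf L_{k+1,k+1}/\mathsf L_{kk}$ are positive. Thus $\zeta:=\mathsf L^{-1}\sigma$ satisfies $\zeta_{N-1}'=0$, and each earlier $\zeta_k'$ is a positive continuous multiple of $\zeta_{k+1}$.

If $\sigma_0$ has $N$ zeros in the interval, Rolle's theorem gives a zero of every $\zeta_k$, so $\zeta\equiv0$. Hence on each interval of length $\eta$, the function $\sigma_0$ vanishes identically or has fewer than $N$ zeros. Applying this to the four breakpoints proves the lemma. ∎

*Proof of Theorem 1.* Enlarge $M$ so that $\|u\|\le M$ on $[l,b]$. Choose $R$ such that the states, the adjoint states, and their derivatives are bounded by $R-1$ for $\|u\|\le M$.

Let $\Sigma$ be the set of $a\in\mathbb R^2$ for which the solution of (7) with $y(0)=q(0)=0$ and $(y'(0),q'(0))=a$ stays in $B$ on $[0,1]$. This set is compact, and $\Psi(a):=(y(1),q(1))$ is continuous on it. The zeros of $\Psi$ correspond to the critical points. There is at least one, because (1) has a solution.

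By Lemma 2, every such trajectory is a concatenation of boundedly many short arcs of five analytic vector fields. The graph of $\Psi$ is therefore described by a first-order formula in analytic flows restricted to compact boxes. Hence it is subanalytic, by Gabrielov's complement theorem [4]. Łojasiewicz's inequality for continuous subanalytic functions on compact sets [4, Thm. 6.4] gives $\gamma\in(0,1]$ with

$$\operatorname{dist}(a,\Psi^{-1}(0))\le C|\Psi(a)|^\gamma\quad\text{for all }a\in\Sigma.$$

Let $\|u\|\le M$ and $\delta:=\chi_{\rm can}(u)$. We may assume that $\delta$ is small. The pair $(y,q)$ associated with $u$ solves (7) with a defect of norm $\delta$. By Gronwall's lemma, its initial slopes $a$ lie in $\Sigma$, and $|\Psi(a)|\le C\delta$. Let $\bar u$ be the critical point given by a zero of $\Psi$ nearest to $a$. A second application of Gronwall's lemma yields $\|u-\bar u\|\le C\delta^\gamma$. ∎

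### 4.2 Logarithmic estimates in two dimensions

The next assumption describes a cone of controls on which the objective in (4) vanishes. Its nonzero elements all violate the upper bound, but some of them do so only on a very small set.

**Assumption 2** (almost feasible null directions). Let $m\ge1$. There is a closed cone $V$ in a finite dimensional space of Lipschitz functions on $\bar D$ with the following properties.

(a) For each $u\in L^2(D)$ with $u\ge l$, there is $v\in V$ with $\|u-v\|^2\le C(Hu,u)$.

(b) For $v$ in any bounded subset of $V$ and small $\delta>0$, the inequality $v\le b+\delta$ on $\bar D$ implies $\|v\|\le C\omega_m(\delta)$.

(c) There is $v_1\in V$ such that $q_1:=-SWSv_1$ is nonzero and belongs to $C^2(D)$.

(d) For small $\delta>0$, there are $s_\delta\asymp\omega_m(\delta)$ and $v^\delta\in V$ such that $v^\delta/s_\delta\to v_1$ as $\delta\to0$, and

$$v^\delta\ge l,\qquad v^\delta\le b\ \text{ on }\{r\ge\delta\},$$

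$$Hv^\delta\ge0,\qquad (Hv^\delta)(v^\delta-l)=0,\qquad (Hv^\delta,v^\delta)=0.$$

**Theorem 2.** *Let Assumption 2 hold.*

(a) *The control $\bar u=0$ solves (4) and is its only critical point. For each of the three criticality measures and all small $\delta>0$,*

$$\sup\{\|u-\bar u\|:\ l\le u\le b,\ \chi(u)\le\delta\}\asymp\omega_m(\delta).$$

*No Łojasiewicz inequality holds at $\bar u$.*

(b) *For small $h$, every critical point $u_h$ of (5) satisfies $\chi_{\rm can}(u_h)\le Ch$ and $\|u_h-\bar u\|\le C\omega_m(h)$.*

(c) *There is $\varepsilon>0$, depending on the mesh family, with the following property. If $\|g-WSv_1\|\le\varepsilon$ and $h$ is small, then every global solution $u_h$ of (5) satisfies*

$$\|u_h-\bar u\|\asymp\|y_h-\bar y\|\asymp\omega_m(h),$$

*where $\bar y=\widehat y$ is the optimal state.*

The upper bounds follow from one lemma.

**Lemma 3.** *Let Assumption 2 hold, and fix $M>0$. If $\delta$ is small, $u\ge l$, $\|u\|\le M$, and $(Hu,u)+\|(u-b)_+\|^2\le\delta^2$, then $\|u\|\le C\omega_m(\delta)$.*

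*Proof.* Assumption 2(a) gives $v\in V$ with $\|u-v\|\le C\delta$, so $\|(v-b)_+\|\le C\delta$. The function $v-b$ is uniformly bounded and uniformly Lipschitz. If its maximum is $t>0$, then $\|(v-b)_+\|\ge ct^2$. Hence $v\le b+C\delta^{1/2}$, and Assumption 2(b) applies. ∎

*Proof of Theorem 2.* (a) Assumption 2(a) shows that $\widehat J\ge0$ on $[l,b]$, so $0$ is a solution. Let $u$ be feasible, and let $\tilde u$ be the projection of $u-Hu$ onto $[l,b]$. Testing the projection inequality with $0$ gives $(Hu,\tilde u)\le(u-\tilde u,\tilde u)$. Therefore

$$(Hu,u)\le C\chi_{\rm can}(u).\tag{8}$$

Lemma 3 and (3) now give the upper bound and the uniqueness of the critical point.

For the lower bound, we consider the feasible control $u^\delta:=\min\{v^\delta,b\}$. Since $b\ge0$, Assumption 2(d) gives

$$|u^\delta|\le|v^\delta|,\qquad\|u^\delta-v^\delta\|\le Cs_\delta\delta,\qquad\|u^\delta\|\asymp\omega_m(\delta).\tag{9}$$

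The function $Hv^\delta$ is nonnegative and vanishes where $u^\delta>l$. Hence $-Hv^\delta\in\partial\psi(u^\delta)$, and

$$\chi_{\rm sub}(u^\delta)\le\|H(u^\delta-v^\delta)\|=o(\delta).$$

With (3), this proves the lower bound. By (8), $\widehat J(u^\delta)\le C\delta$, so Lemma 1 applies.

(b) Set $d_h:=(S_h-S)g$, so that $\|d_h\|\le Ch^2$. For $u\in U_h$, we have

$$\widehat J_h(u)-\widehat J_h(0)=\tfrac12\|u\|^2+\tfrac12(WS_hu,S_hu)+(WS_hu,d_h).\tag{10}$$

A critical point $u_h$ is the pointwise projection of $-\Pi_hS_hW(S_hu_h+d_h)$ onto $[l,\Pi_hb]$. By (6), this differs by $O(h)$ from the projection of $-SWSu_h$ onto $[l,b]$. Thus $\chi_{\rm can}(u_h)\le Ch$.

Testing the discrete variational inequality with $0$ and using (6) gives $(Hu_h,u_h)\le Ch^2$. Moreover, $\|(u_h-b)_+\|\le\|\Pi_hb-b\|\le Ch$. Lemma 3 yields $\|u_h\|\le C\omega_m(h)$.

(c) We first show that the discretization error makes $v_1$ a descent direction. Let $E_h:=\|\nabla(q_1-R_hq_1)\|$.

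The function $q_1$ is nonzero and has zero boundary values, so it is not affine. Hence some second derivative $\partial_i\partial_jq_1$ is bounded away from zero on a disc in $D$. This disc contains at least $ch^{-2}$ triangles, each containing a square of side $ch$. On each such square, $\partial_iq_1$ has $L^2$-distance at least $ch^2$ from the constants. Therefore $E_h\ge ch$.

We have $WSv_1=\Delta q_1$, $d_h=-(I-R_h)\widehat y$, and $\widehat y=-q_1+S(g-WSv_1)$. For small $\varepsilon$, Galerkin orthogonality and (6) give

$$(WSv_1,d_h)=\big(\nabla(I-R_h)q_1,\nabla(I-R_h)\widehat y\big)\le-E_h^2+C\varepsilon hE_h\le-ch^2.\tag{11}$$

Now take $\delta:=h^2$, $s:=s_\delta$, and $z_h:=\Pi_hu^\delta$. The control $z_h$ is feasible for (5). By (6) and (9),

$$\|z_h\|\le\|v^\delta\|\quad\text{and}\quad\|S_hz_h-Sv^\delta\|\le Csh^2.$$

Using (10), (11), and $(Hv^\delta,v^\delta)=0$, we obtain

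$$\widehat J_h(z_h)-\widehat J_h(0)\le Cs^2h^2+s\,(WSv_1,d_h)+o(sh^2)\le-csh^2.$$

On the other hand, (10) and $(Hu_h,u_h)\ge0$ give $\widehat J_h(u_h)-\widehat J_h(0)\ge-Ch^2\|u_h\|$. A global solution therefore satisfies $\|u_h\|\ge cs\ge c\,\omega_m(h)$.

Finally, $u_h$ lies within $Ch$ of $V$ by Assumption 2(a). Since $S$ is injective and $V$ spans a finite dimensional space, we have $\|Su_h\|\asymp\omega_m(h)$. The state estimate follows from $\|y_h-\bar y-Su_h\|\le Ch^2$. ∎

## 5 Applications

We now construct polynomial data satisfying Assumption 2.

### 5.1 A tracking problem on the disc

**Theorem 3.** *Let $D$ be the unit disc. There is a polynomial $w$ such that Assumption 2 holds with $m=1$, $Wy=wy$, $l=0$, and $b=x_2^2+x_1^{10}$. Consequently, for each mesh family as in section 3, there are polynomials $g$ and $\widehat y$ such that all conclusions of Theorem 2 hold with $m=1$ for*

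$$\min\ \frac12\int_Du^2+w\,(y-\widehat y)^2\,dx,\qquad-\Delta y=u+g,\quad y|_{\partial D}=0,\qquad0\le u\le x_2^2+x_1^{10}.$$

The null direction will be $q_+$, where $q$ solves $\Delta q=w\,Sq_+$. We arrange that near the origin $q$ is, to leading order, a positive multiple of

$$P:=x_2^2(x_2^2-x_1^2),\qquad\Delta P=r^2(4-6\cos2\theta).$$

The kinks of $P_+$ along the diagonals generate a logarithmic term in $q$. This term has high order, but it dominates on the $x_1$-axis, where $P$ has a double zero.

**Expansions at the origin.** We use the pointwise classes of Calderón and Zygmund [6]. For noninteger $s>0$, let $X^s$ consist of those $v\in C(\bar D)$ that are even in each variable and satisfy $v=T_v+o(r^s)$ for a polynomial $T_v$ of degree less than $s$. Its norm is $\|T_v\|_\infty+\sup r^{-s}|v-T_v|$.

**Lemma 4.** (a) *Each $v\in X^s$ is the limit in $X^s$ of polynomials with the same Taylor polynomial $T_v$.*

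(b) *The operator $S$ maps polynomials to polynomials. It is bounded from $X^s$ to $X^{s+2}$, and $-\Delta T_{Sv}=T_v$.*

*Proof.* (a) Cutting off $v-T_v$ near the origin changes it arbitrarily little in $X^s$. The result is $r^{2k}$ times a continuous function, where $2k>s$. We apply Weierstrass's theorem to that function and symmetrize.

(b) The map $p\mapsto\Delta((1-r^2)p)$ is injective, hence bijective, on the polynomials of degree at most $k$. This proves the first claim and reduces the rest to the case $T_v=0$. In that case, identify points with complex numbers and define

$$N(z):=-\frac1{2\pi}\int_D\Big(\log\Big|1-\frac z\xi\Big|+\sum_{1\le k<s+2}\frac1k\operatorname{Re}\frac{z^k}{\xi^k}\Big)v(\xi)\,d\xi.$$

Splitting the integral at $|\xi|=2r$ gives $|N|\le C\|v\|_{X^s}r^{s+2}$. The function $Sv-N$ is harmonic and bounded by $C\|v\|_{X^s}$. This gives the norm bound and a harmonic Taylor polynomial. The remainder is $o(r^{s+2})$ by part (a). ∎

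**Construction of the weight.** Let $\lambda_1<\lambda_2$ be the first two Dirichlet eigenvalues, and let $\varphi>0$ be the first eigenfunction, with $\|\varphi\|=1$. Write $H_w:=I+SwS$. For the constant weight $w=-\lambda_1^2$, we have

$$(H_wu,u)+(u,\varphi)^2\ge(1-\lambda_1^2/\lambda_2^2)\|u\|^2.$$

Since $\|Su\|_\infty\le C\|u\|$, there are $\kappa,\varepsilon_0>0$ such that

$$(H_wu,u)+(u,\varphi)^2\ge\kappa\|u\|^2\quad\text{whenever }\|w+\lambda_1^2\|_{L^1(D)}<\varepsilon_0.\tag{12}$$

Let $\mathcal W$ be the set of $w\in X^{13/2}$ such that $\|w+\lambda_1^2\|_{L^1(D)}<\varepsilon_0$ and $w=\alpha\,\Delta P+O(r^4)$ for some $\alpha>0$. It is relatively open in the subspace of all $w$ with such an expansion for some real $\alpha$.

**Lemma 5.** *There are a polynomial $w\in\mathcal W$, a function $q\in X^{17/2}$, and $a>0$ such that*

$$q=-S(w\,Sq_+),\qquad q=aP+O(r^6),\qquad T_q(x_1,0)\equiv0.$$

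*Proof.* We first solve the problem with a continuous weight. We then pass to a polynomial weight and restore six scalar conditions with Brouwer's theorem.

*Step 1: a continuous weight.* Let $\eta:\mathbb R\to[0,1]$ be smooth, with $\eta=0$ on $(-\infty,1]$ and $\eta=1$ on $[2,\infty)$. Define

$$\zeta:=\eta\big(n^{-1}\log(1/r)\big),\qquad q^0:=\varphi+\zeta\,(P-\varphi).$$

Since $\Delta\zeta=\eta''/(nr)^2$, the functions $\zeta$, $\nabla\zeta$, and $\Delta\zeta$ tend to zero in $L^1(D)$ as $n\to\infty$. Hence $\Delta(q^0-\varphi)$, which is supported near the origin, tends to zero in $L^1(D)$.

Moreover, $q^0_+\to\varphi$ in $L^3(D)$, so $Sq^0_+\to\varphi/\lambda_1$ in $C^1(\bar D)$. By Hopf's lemma, $\varphi/Sq^0_+$ is continuous on $\bar D$ and tends uniformly to $\lambda_1$. Therefore

$$w^0:=\Delta q^0/Sq^0_+\to-\lambda_1^2\quad\text{in }L^1(D).$$

We fix $n$ with $\|w^0+\lambda_1^2\|_{L^1(D)}<\varepsilon_0$. Since $q^0=P$ near the origin, we can then fix $A$ with $q^0\le Ar^4/2$ on $\bar D$.

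*Step 2: an auxiliary problem.* For $(w,t)\in\mathcal W\times\mathbb R$, let $u$ minimize

$$(H_wu,u)+((u,\varphi)-t)^2\quad\text{subject to}\quad0\le u\le Ar^4.$$

By (12), this problem is strongly convex. Its solution is unique, is even in each variable, and depends continuously on $(w,t)$ in $L^2(D)$. It is characterized by

$$u=\mathrm{proj}_{[0,Ar^4]}(q+\mu\varphi),\qquad q:=-S(wSu),\qquad\mu:=t-(u,\varphi).\tag{13}$$

By (13), $u$ also depends continuously on $(w,t)$ in $C(\bar D)$. The bound $0\le u\le Ar^4$ upgrades this to continuity in $X^{5/2}$. Lemma 4 and $w=O(r^2)$ then give, in turn, continuity of $Su$ in $X^{9/2}$, of $wSu$ in $X^{13/2}$, and of $q$ in $X^{17/2}$.

Write $T_q(x_1,0)=\sum_{j=0}^4\tau_jx_1^{2j}$. We obtain a continuous map

$$\mathcal M(w,t):=(\tau_0,\dots,\tau_4,\mu)\in\mathbb R^6.$$

*Step 3: a right inverse of $\mathcal M$.* For $\xi=(\xi_0,\dots,\xi_5)$ in a small closed ball $B$ centered at zero, define

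$$\begin{aligned}
q^\xi&:=q^0+\zeta\sum_{j=0}^4\xi_j\operatorname{Re}z^{2j},& u^\xi&:=\mathrm{proj}_{[0,Ar^4]}(q^\xi+\xi_5\varphi),\\
w^\xi&:=\Delta q^\xi/Su^\xi,& t^\xi&:=\xi_5+(u^\xi,\varphi).
\end{aligned}$$

The function $Su^\xi$ depends continuously on $\xi$ in $X^{9/2}$ and in $C^1(\bar D)$, and $Su^\xi\ge c\varphi$. Near the origin, $w^\xi=\Delta P/Su^\xi$. Hence $\xi\mapsto w^\xi$ is continuous into $\mathcal W$ if $B$ is small enough.

By construction, $u^\xi$ satisfies (13) for $(w^\xi,t^\xi)$, with $q=q^\xi$ and $\mu=\xi_5$. Since $P(x_1,0)=0$, we have

$$\mathcal M(w^\xi,t^\xi)=\xi\quad\text{for all }\xi\in B.$$

*Step 4: a polynomial weight.* Lemma 4(a) and partitions of unity on $B$ provide continuous, polynomial-valued maps $\xi\mapsto w_k^\xi\in\mathcal W$ that converge to $w^\xi$ uniformly on $B$. Since $B$ is compact, $\mathcal M(w_k^\xi,t^\xi)\to\xi$ uniformly. For large $k$, the map

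$$\xi\mapsto\xi-\mathcal M(w_k^\xi,t^\xi)$$

sends $B$ into itself. It has a fixed point $\xi^k$, at which $\mathcal M$ vanishes, and $\xi^k\to0$. Let $w$, $u$, and $q$ be the corresponding functions. As $k\to\infty$, we have $u\to q^0_+$ in $L^2(D)$ and $q\to q^0$ in $X^{17/2}$.

The polynomial $T_q$ is even in $x_2$ and vanishes on the $x_1$-axis, so it is divisible by $x_2^2$. Lemma 4 gives

$$\Delta T_q=a\,\Delta P+O(r^4),\qquad a:=\alpha\,(Su)(0)>0.$$

A harmonic polynomial divisible by $x_2^2$ is zero. Hence $q=aP+O(r^6)$. Convergence in $X^{17/2}$ now implies $|q-q^0|\le Ar^4/2$ on $\bar D$ for large $k$. Thus $q\le Ar^4$, and (13) with $\mu=0$ reduces to $u=q_+$. ∎

**The logarithmic term.** The next lemma compares $q$ with the upper bound $b=x_2^2+x_1^{10}$.

**Lemma 6.** *For $q$ as in Lemma 5, there is $c_0>0$ such that*

$$\big|q-c_0\,x_1^{10}\log(1/r)\big|\le Cb\quad\text{on }\bar D.\tag{14}$$

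*Proof.* Write $P_+=r^4\sum_kp_k\cos k\theta$. We have

$$P_+=\tfrac12P+\tfrac14r^4(1-\cos2\theta)\,|\cos2\theta|$$

and

$$|\cos2\theta|=\frac2\pi+\frac4\pi\Big(\frac{\cos4\theta}3-\frac{\cos8\theta}{15}+\frac{\cos12\theta}{35}-\cdots\Big).$$

It follows that

$$p_6=-\frac2{15\pi},\qquad p_8=-\frac1{15\pi},\qquad p_{10}=\frac2{105\pi},\qquad p_{12}=\frac1{35\pi}.$$

We use the identities

$$\begin{aligned}
\Delta(r^n\cos k\theta)&=(n^2-k^2)\,r^{n-2}\cos k\theta,\\
\Delta(r^n\log r\cos k\theta)&=\big((n^2-k^2)\log r+2n\big)\,r^{n-2}\cos k\theta.
\end{aligned}$$

They show that $-\Delta Y=P_+$ for

$$Y:=r^6\sum_{k\ne6}\frac{p_k}{k^2-36}\cos k\theta-\frac{p_6}{12}\,r^6\log r\cos6\theta.$$

In the same way, $\Delta Z=(\Delta P)\,Y$ has a solution $Z=r^{10}\big(Z_0(\theta)+Z_1(\theta)\log r\big)$ with continuous $Z_0$. Two parts of $(\Delta P)Y$ contribute to $Z_1$. One is its logarithmic part,

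$$-\frac{p_6}{12}\,r^8\log r\,(4\cos6\theta-3\cos4\theta-3\cos8\theta),$$

and the other is its resonant mode $r^8\cos10\theta$. We find

$$\begin{aligned}
Z_1(\theta)={}&-\frac{p_6}{12}\Big(\frac{4\cos6\theta}{64}-\frac{3\cos4\theta}{84}-\frac{3\cos8\theta}{36}\Big)\\
&+\frac1{20}\Big(\frac{4p_{10}}{64}-\frac{3p_8}{28}-\frac{3p_{12}}{108}\Big)\cos10\theta.
\end{aligned}$$

In particular,

$$Z_1(0)=-\frac{19}{30240\pi}+\frac{19}{50400\pi}=-\frac{19}{75600\pi}<0.$$

Let $y:=Sq_+$. Since $q_+-aP_+=O(r^6)$, this difference lies in $X^{9/2}$. The function $y-aY$ differs from $S(q_+-aP_+)$ by a harmonic function. Hence $y-aY\in X^{13/2}$ by Lemma 4. Next,

$$\Delta(q-a\alpha Z)=w\,(y-aY)+a\,(w-\alpha\Delta P)\,Y.$$

The first term on the right lies in $X^{17/2}$, because $w$ is a polynomial of size $O(r^2)$. The second is $O(r^{10}\log(e/r))$. Thus $q-a\alpha Z\in X^{21/2}$, and therefore

$$q=T_q+a\alpha\,r^{10}Z_1(\theta)\log r+O(r^{10}),$$

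where $T_q$ has degree at most eight.

Both $T_q$ and $r^{10}$ are $O(b)$. Moreover, $r^{10}Z_1(\theta)$ is a homogeneous polynomial in $x_1^2$ and $x_2^2$, so it equals $Z_1(0)x_1^{10}+O(x_2^2r^8)$. This proves (14) with $c_0:=-a\alpha Z_1(0)$. ∎

*Proof of Theorem 3.* Take $w$ and $q$ from Lemma 5. Set $v_1:=q_+$ and $V:=\{sv_1:s\ge0\}$. Elliptic regularity gives $q\in C^1(\bar D)\cap C^2(D)$. Hence $v_1$ is Lipschitz, and Assumption 2(c) holds with $q_1=q$. We also have

$$Hv_1=q_+-q=q_-,\qquad(Hv_1,v_1)=0.$$

Let $u\ge0$, and define $s:=(u,\varphi)/(v_1,\varphi)\ge0$ and $e:=u-sv_1$. Since $(e,\varphi)=0$, estimate (12) gives

$$(Hu,u)=2s\,(q_-,u)+(He,e)\ge\kappa\|e\|^2.$$

This is Assumption 2(a).

Suppose that $sv_1\le b+\delta$. Evaluating at $(\delta^{1/10},0)$ and using (14), we obtain

$$s\big(\tfrac{c_0}{10}\log(1/\delta)-C\big)\le2.$$

This is Assumption 2(b).

By (14), $v_1\le C(1+\log(1/r))\,b$. Set $s_\delta:=c/\log(1/\delta)$ with a small $c>0$. Then $v^\delta:=s_\delta v_1$ is at most $b$ on $\{r\ge\delta\}$, and Assumption 2(d) follows.

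Finally, choose a polynomial $g$ with $\|g-wSv_1\|\le\varepsilon$, where $\varepsilon$ is given by Theorem 2(c). Then $\widehat y=Sg$ is a polynomial by Lemma 4. ∎

**Remark 1.** The bounds in Theorem 3 meet at the origin. With a two-component control, constant bounds suffice to defeat the Łojasiewicz inequality. Consider

$$\min_{0\le u_1,u_2\le1}\ \tfrac12(Hu_1,u_1)+\tfrac12\|u_1+u_2-b\|^2,$$

and note that $0\le b\le1$. By Assumption 2(a) and (b), the objective is nonnegative and vanishes only at $(0,b)$. The point $(u^\delta,b-u^\delta)$ has objective value $O(\delta)$, and its distance from $(0,b)$ has order $\omega_1(\delta)$. Hence Lemma 1 applies.

### 5.2 Convex problems on the square

A corner supplies logarithmic terms of many different degrees. We chain them so that each one repairs the constraint violation of its predecessor.

**Theorem 4.** *Let $D=(0,1)^2$ and $m\ge1$. There are polynomials $b\ge0$, $g$, $e_1,\dots,e_m$ and numbers $\eta_1,\dots,\eta_m$ such that*

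$$\min\ \frac12\|u\|^2-\frac12\sum_{j=1}^m\big((y,e_j)-\eta_j\big)^2,\qquad-\Delta y=u+g,\quad y|_{\partial D}=0,\qquad-1\le u\le b$$

*is a convex problem of the form (4) that satisfies Assumption 2. All conclusions of Theorem 2 hold with this $m$, for every mesh family as in section 3.*

**Lemma 7.** *For each even $n\ge2$, there is a polynomial $p$ such that, near the origin,*

$$Sp=-r^n\log(1/r)\sin n\theta+O(r^n).$$

*Proof.* The function

$$U:=\operatorname{Im}(z^n\log z)-\tfrac\pi2(-1)^{n/2}x_2^n$$

vanishes on the two sides through the origin, and $p_0:=-\Delta U$ is a polynomial. By odd reflection, the harmonic function $Sp_0-U$ is analytic near the origin. It is divisible there by $B:=x_1x_2(1-x_1)(1-x_2)$. Truncating the quotient gives a polynomial $p_1$ with $Sp_0-U-Bp_1=O(r^n)$. Since $Bp_1$ vanishes on $\partial D$, we can take $p:=p_0+\Delta(Bp_1)$. ∎

*Proof of Theorem 4.* For $0\le j\le m$, define $n_j:=2^{m+2-j}m$ and $\theta_j:=3\pi/(2n_j)$. Then $0<\theta_j<\pi/2$, and

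$$\sin n_j\theta_j=-1,\qquad\sin n_i\theta_j>0\quad\text{for }i>j.\tag{15}$$

For $1\le j\le m$, Lemma 7 provides a solution $v_j$ of Poisson's equation with a polynomial source such that

$$v_j=-r^{n_j}\log(1/r)\sin n_j\theta+O(r^{n_j}).\tag{16}$$

These functions are linearly independent. They are Lipschitz, by odd reflection and interior regularity.

Let $V$ be their span. Choose polynomials $e_j$ such that the $Se_j$ form an orthonormal basis of $V$. We define

$$Wy:=-\sum_{j=1}^m(y,e_j)e_j,\qquad g:=WSv_1,\qquad\eta_j:=(Sg,e_j),$$

$$b:=\sum_{j=0}^mr^{n_j}\prod_{0\le i<j}\sin^2(\theta-\theta_i).$$

Since $n_j\ge2j$ is even and $r\sin(\theta-\theta_i)$ is linear, $b$ is a polynomial. On the ray $\theta=\theta_j$, we have $b\le Cr^{n_j}$.

The operator $H$ is the orthogonal projection onto $V^\perp$. Hence $\widehat J(u)=\frac12\operatorname{dist}(u,V)^2$ is convex, and Assumption 2(a) holds. Assumption 2(c) holds with $q_1=v_1$. The condition on $g$ in Theorem 2(c) holds for every $\varepsilon$.

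*Assumption 2(b).* Let $v=\sum_it_iv_i$ have bounded coefficients. Fix $j\ge1$, and suppose that $v\le b+\epsilon$ and $|t_i|\le\epsilon$ for all $i>j$.

We evaluate $v$ on the ray $\theta=\theta_j$ if $t_j\ge0$, and on the ray $\theta=\theta_{j-1}$ otherwise. The terms with $i<j$ are $O(r^{n_j})$. Thus (15) and (16) give, for small $r$,

$$c\,|t_j|\,r^{n_j}\log(1/r)\le Cr^{n_j}+C\epsilon.$$

Choosing $r^{n_j}=\epsilon$ yields $|t_j|\le C/\log(1/\epsilon)$. Starting with $j=m$ and $\epsilon=\delta$, and descending to $j=1$, we obtain $\max_i|t_i|\le C\omega_m(\delta)$.

*Assumption 2(d).* For a small constant $c_*>0$, define

$$t_{m+1}:=\delta,\qquad t_j:=c_*/\log(1/t_{j+1}),\qquad v^\delta:=\sum_{j=1}^mt_jv_j.$$

Then $s_\delta:=t_1\asymp\omega_m(\delta)$, and $t_j=o(t_1)$ for $j\ge2$. Also $Hv^\delta=0$, and $v^\delta\ge-1$ for small $\delta$. It remains to prove that $v^\delta\le b$ where $r\ge\delta$.

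By (15) and (16), there are small $\rho,r_0>0$ such that

$$v_i\le-c\,r^{n_i}\log(1/r)\quad\text{if }i>j,\ |\theta-\theta_j|\le\rho,\ r\le r_0.$$

For $r\ge r_0$, the claim holds for small $\delta$ because $b\ge r_0^{n_0}$.

Let $\delta\le r\le r_0$. Let $j$ be the smallest index with $|\theta-\theta_j|\le\rho$, and set $j:=m$ if there is none. Then $b\ge cr^{n_j}$. If $j=0$, then $v^\delta\le0$. Otherwise,

$$v^\delta\le Ct_1r^{n_j}+\big(Ct_jr^{n_j}-c\,t_{j+1}r^{n_{j+1}}\big)\log(1/r),$$

where the negative term is omitted if $j=m$. There are two cases.

- If $r\ge t_{j+1}$, then $t_j\log(1/r)\le c_*$. Hence $v^\delta\le C(t_1+c_*)r^{n_j}\le b$ for small $c_*$ and $\delta$.
- If $r<t_{j+1}$, then $j<m$ and $r^{n_j}\le t_{j+1}r^{n_{j+1}}$. The bracket is negative because $t_j$ is small. Hence $v^\delta\le Ct_1r^{n_j}\le b$.

This completes the verification of Assumption 2. ∎

## 6 Discussion

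For the problems in Assumption 1, analyticity converts every algebraic criticality estimate into an algebraic distance estimate. In two dimensions this conversion fails, even with polynomial data, a Tikhonov term, and a unique critical point. The examples also bear on code verification. A correct implementation produces criticality errors of order at most $h$ on them, while its global solutions approach the exact solution more slowly than any power of $h$.

The examples are specially tuned, and we make no claim about typical data. The discrete lower bounds concern global solutions of (5), whereas Theorem 2(a) is independent of any discretization. We exclude Łojasiewicz inequalities of power type, but not Kurdyka's version with a general desingularizing function. Our results do not cover the model problems without a Tikhonov term that are computed in [13].

Two questions remain open. We do not know whether (2) holds for a scalar control when the domain and data are analytic and the bounds are strictly separated. We also do not know whether every two dimensional problem of the form (1) with analytic data admits an error bound with modulus $\omega_m$ for some problem-dependent $m$.
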